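# A Bounded Gap-Sum Criterion for an Implicit Iteration Scheme with Perturbed Mapping for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Schaible and Yao proved that an implicit scheme converges weakly to a common solution of a monotone equilibrium problem and finitely many nonexpansive fixed point problems in a Hilbert space. They assumed resolvent parameters $r_n$ bounded away from zero, summable perturbations and asymptotically regular iterates. We drop the last assumption and weaken the other two, for weights bounded away from 1. With summable normalized perturbations, weak convergence holds whenever some subsequence of $\{r_n\}$ is bounded away from zero and the sums of $r_n$ over its gaps are bounded. For two or more mappings, this condition is also necessary for convergence on all problems and for all weights in a nondegenerate interval; in particular, no sequence $r_n\to0$ has that property. Under the gap-sum condition we find the exact requirement on the perturbations, which need not be summable. For nonsummable perturbations we prove strong convergence under a sufficient condition that also allows $r_n\to0$.

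**Keywords** Implicit iteration · Equilibrium problem · Nonexpansive mapping · Resolvent parameter · Necessary and sufficient condition

## 1 Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\Phi:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

The associated equilibrium problem has the solution set
$$EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
For $r>0$, its resolvent $S_r$ sends $x\in H$ to the unique $u\in C$ such that
$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

Let $T_1,\dots,T_N:H\to H$ be nonexpansive, with common fixed point set $\Omega$, and put $T_{n+N}=T_n$. We assume that
$$\Gamma:=\Omega\cap EP(\Phi)\neq\emptyset .$$
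Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and let $x_0\in H$. We call such a collection $(H,C,\Phi,T_1,\dots,T_N,F,\mu,x_0)$ *admissible data*.

Building on the implicit process of Xu and Ori [2] and its perturbed version by Zeng and Yao [3], Ceng, Schaible and Yao [1] studied the scheme
$$u_n=S_{r_n}x_{n-1},\qquad x_n=\alpha_nu_n+(1-\alpha_n)\big[T_nx_n-\lambda_n\mu F(T_nx_n)\big],\qquad n\ge1. \tag{1}$$
Our $u_n$ is their $u_{n-1}$. We always assume that
$$r_n>0,\qquad 0\le\lambda_n<1,\qquad 0<\alpha_n\le\beta<1 .$$
Their main result is the following.

**Theorem 1.1** [1, Theorem 2.1] *Let the data be admissible. Suppose that $\inf_n\alpha_n>0$, $\sum_n\lambda_n<\infty$, $\liminf_n r_n>0$ and $\|x_n-x_{n-1}\|\to0$. Then $\{x_n\}$ and $\{u_n\}$ converge weakly to one point of $\Gamma$.*

When $\liminf_n r_n>0$, removing the hypothesis $\|x_n-x_{n-1}\|\to0$ is routine, because $S_r$ is firmly nonexpansive. General frameworks for such arguments are given by Combettes and Hirstoaga [5], Combettes [6], and Cegielski, Reich and Zalas [7]; see [8] for implicit schemes. In the same regime, nonsummable perturbations are the subject of the hybrid steepest descent method of Yamada [9]; see also [10, 11]. The usual arguments need a resolvent step of definite size within every fixed number of iterations.

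For a single operator, much less is needed.

**Theorem 1.2** (Brézis and Lions [12]) *Let $M$ be a maximal monotone operator on $H$ that has a zero, and let $\sum_n r_n^2=\infty$. Then every sequence $x_n=(I+r_nM)^{-1}x_{n-1}$ converges weakly to a zero of $M$.*

For several monotone operators and vanishing steps, the classical results concern averages of the iterates; see Passty [13] and, in continuous time, [14]. The recent preprint [15] treats vanishing resolvent parameters in a viscosity scheme. The scale $r_n^2$ appears there, together with a strong convergence condition that is wider than a pointwise ratio condition.

In this paper we determine what can replace $\liminf_n r_n>0$ in Theorem 1.1. The answer is not the condition of Theorem 1.2, but the following one.

**(R)** There are indices $n_1<n_2<\cdots$ such that
$$\inf_k r_{n_k}>0\qquad\text{and}\qquad\sup_k\sum_{n_k<n<n_{k+1}}r_n<\infty .$$

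The gaps may be arbitrarily long, and the small parameters need not be summable. For example, (R) holds if $r_n=1$ at the powers of 2 and $r_n=1/n$ elsewhere.

To describe the perturbations, put
$$c_n=\frac{1-\alpha_n}{\alpha_n},\qquad\gamma_n=c_n\lambda_n,\qquad h_n=\min\{r_n,1\}.$$
The normalized perturbation $\gamma_n$ is comparable to $\lambda_n/\alpha_n$. Given $L\ge0$, write $b^+=\sup\{n\ge b:\sum_{b<i\le n}h_i\le L\}$. Our second condition is:

**(S)** For some $L\ge0$,
$$\varepsilon_m:=\sup_{m\le a\le b}\ \frac{\sum_{n=a}^{b}\gamma_n}{\sum_{n=a}^{b^+}h_n^2}\longrightarrow0\qquad(m\to\infty).$$

It holds if $\gamma_n=o(h_n^2)$. It also holds, with $L=2$, if $r_n=n^{-1/2}$, $\gamma_{k^2}=1/(k\log k)$ for $k\ge2$, and $\gamma_n=0$ otherwise. In that example $\gamma_n/r_n^2\to\infty$ along the support of $\{\gamma_n\}$.

We prove the following, without assuming asymptotic regularity.

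- If $\sum\gamma_n<\infty$, then (R) implies weak convergence (Theorem 2.1).
- If $\sum\lambda_n<\infty$, $N\ge2$ and (R) fails, then convergence to a point of $\Gamma$ fails for some data and some weights $\alpha_n$ taking two prescribed values (Theorem 2.2).
- If $\sum\gamma_n=\infty$, then (S) implies strong convergence (Theorem 2.3).
- Under (R), weak convergence to a point of $\Gamma$ for all data is equivalent to $\sum_{n_k\le n<n_{k+1}}\gamma_n\to0$ (Theorem 2.4).

We do not claim that (R) is necessary when $N=1$ or when $\{\alpha_n\}$ is prescribed. Nor do we claim that (S) is necessary when (R) fails, or that it contains the condition of [15], which concerns a different scheme.

The main new tool is Lemma 1.7. It says that, while little energy is dissipated, weak limits of the iterates cannot end up closer to a solution after a stretch on which $\sum r_n$ is bounded. Several ingredients of our proofs come from earlier work. Following an orbit until the missing constraint is next enforced goes back to Amemiya and Ando [16] and Dye and Reich [17]. Averaging a monotonicity inequality is the usual device of ergodic theorems such as [13]. The case distinction in Theorem 2.3 is in the spirit of Maingé [18]. Moving a unit vector slowly through a chain of coordinate planes is familiar from Hundal's example [19].

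We now collect the tools. The symbol $\rightharpoonup$ denotes weak convergence. A mapping $G$ is firmly nonexpansive if $\langle Gx-Gy,(x-Gx)-(y-Gy)\rangle\ge0$ for all $x,y$.

**Lemma 1.1** [4, 5] *The mapping $S_r:H\to C$ is well defined and firmly nonexpansive. Its fixed point set is $EP(\Phi)$, which is closed and convex.*

**Lemma 1.2** [9, 10] *Let $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$. For $0\le\lambda\le1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian.*

In particular, (1) determines $x_n$ uniquely by the contraction principle.

**Lemma 1.3** [4, 20]

(i) *If $T:H\to H$ is nonexpansive, $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$.*

(ii) *If $p\in C$ and $\Phi(w,p)\le0$ for all $w\in C$, then $p\in EP(\Phi)$.*

(iii) *The mapping $(I+M)^{-1}$ is everywhere defined and firmly nonexpansive if $M=c(I-T)$ with $c>0$ and $T:H\to H$ nonexpansive. The same holds if $M$ is the sum of a bounded linear monotone operator and the normal cone operator $\mathcal N_Q$ of a nonempty closed convex set $Q$.*

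The next estimate is a variant of those used for incremental proximal methods [21].

**Lemma 1.4** *Let $G_1,\dots,G_m:H\to H$ be firmly nonexpansive and let $w\in H$. Suppose that $G_i(p_i+b_i)=p_i$, $\|p_i-w\|\le\theta$ and $\|b_i\|\le\theta$ for each $i$. Then, for all $x\in H$,*
$$\Big\|G_m\cdots G_1x-\Big(w-\sum_{i=1}^mb_i\Big)\Big\|^2\le\|x-w\|^2+m(m+1)^2\theta^2 .$$

*Proof* Put $w_i=w-b_1-\dots-b_i$, $d_0=x-w$ and $d_i=G_i\cdots G_1x-w_i$. Firm nonexpansiveness gives $\langle d_i+w_i-p_i,\,d_{i-1}-d_i\rangle\ge0$. Hence
$$\|d_{i-1}\|^2\ge\|d_i\|^2-2\|w_i-p_i\|\,\|d_{i-1}-d_i\|+\|d_{i-1}-d_i\|^2\ge\|d_i\|^2-\|w_i-p_i\|^2 .$$
Since $\|w_i-p_i\|\le(m+1)\theta$, summation gives the result. □

In the rest of this section the data are admissible and $\{x_n\},\{u_n\}$ are given by (1). Let $K=\Omega\cap C$, a closed convex set, and let
$$D_n=\|u_n-x_{n-1}\|^2+\|x_n-u_n\|^2+c_n\|x_n-T_nx_n\|^2 .$$

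**Lemma 1.5** *For $q\in\Gamma$ we have $\|x_n-q\|\le\max\{\|x_0-q\|,\mu\|Fq\|/\tau\}$. For $w\in K$,*
$$\|x_n-w\|^2\le\|x_{n-1}-w\|^2-D_n-2r_n\Phi(w,u_n)-2\mu\gamma_n\langle F(T_nx_n),x_n-w\rangle. \tag{2}$$

*Proof* Lemmas 1.1 and 1.2 give
$$\|x_n-q\|\le\alpha_n\|x_{n-1}-q\|+(1-\alpha_n)\big[(1-\lambda_n\tau)\|x_n-q\|+\lambda_n\mu\|Fq\|\big].$$
Thus $(1+\tau\gamma_n)\|x_n-q\|\le\|x_{n-1}-q\|+\gamma_n\mu\|Fq\|$, and the bound follows by induction.

By (A2) and the definition of $u_n$, every $w\in C$ satisfies
$$2r_n\Phi(w,u_n)\le2\langle w-u_n,u_n-x_{n-1}\rangle=\|x_{n-1}-w\|^2-\|u_n-w\|^2-\|u_n-x_{n-1}\|^2. \tag{3}$$
The second equation of (1) is equivalent to
$$u_n-x_n=c_n(x_n-T_nx_n)+\mu\gamma_nF(T_nx_n). \tag{4}$$
For $w\in\Omega$ we have $2\langle x_n-T_nx_n,x_n-w\rangle\ge\|x_n-T_nx_n\|^2$. Pairing (4) with $2(x_n-w)$ therefore gives
$$\|u_n-w\|^2-\|x_n-w\|^2-\|u_n-x_n\|^2\ge c_n\|x_n-T_nx_n\|^2+2\mu\gamma_n\langle F(T_nx_n),x_n-w\rangle .$$
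Together with (3), this is (2). □

The sequences $\{x_n\}$, $\{u_n\}$ and $\{F(T_nx_n)\}$ are thus bounded. For each $w\in K$, we fix $M_w>0$ such that the last term of (2) is at most $M_w\gamma_n$ in absolute value.

**Definition 1.1** Let $q\in\Gamma$. A sequence of integer intervals $W_j=(a_j,b_j]$, with $b_j-a_j\ge N$, is *quiet at $q$* if
$$\sum_{n\in W_j}\gamma_n\to0\qquad\text{and}\qquad\|x_{a_j}-q\|^2-\|x_{b_j}-q\|^2\to0 .$$

**Lemma 1.6** *Let $\{W_j\}$ be quiet at $q$, and let $m_j\le m_j'$ belong to $W_j$.*

(i) *$\sum_{n\in W_j}D_n\to0$.*

(ii) *Every weak cluster point of $\{x_{m_j}\}$ lies in $K$. It lies in $\Gamma$ if $\|u_{m_j}-x_{m_j-1}\|/r_{m_j}\to0$.*

(iii) *For each $w\in K$ there are numbers $e_n(w)\ge0$ with $\sum_{n\in W_j}e_n(w)\to0$ and*
$$\langle x_n-x_{n-1},w-q\rangle\ge r_n\Phi(w,u_n)-e_n(w).$$

(iv) *If $x_{m_j}\rightharpoonup p\in\Gamma$ and $x_{m_j'}\rightharpoonup y$, then $\|y-p\|^2\le\|y-q\|^2-\|p-q\|^2$.*

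*Proof* (i) Put $d_n=\|x_{n-1}-q\|^2-\|x_n-q\|^2+M_q\gamma_n$. Since $\Phi(q,u_n)\ge0$, (2) gives $0\le D_n\le d_n$. Quietness gives $\sum_{W_j}d_n\to0$.

(ii) Fix $l\le N$, and choose $i_j\in W_j$ with $|i_j-m_j|<N$ and $T_{i_j}=T_l$. By (i) and $c_n\ge(1-\beta)/\beta$, both $x_{i_j}-x_{m_j}$ and $x_{i_j}-T_lx_{i_j}$ tend to zero. So $x_{m_j}-T_lx_{m_j}\to0$, and every weak cluster point lies in $\Omega$ by Lemma 1.3(i). It lies in $C$ because $x_{m_j}-u_{m_j}\to0$.

Under the additional hypothesis, (3) gives $\limsup_j\Phi(w,u_{m_j})\le0$ for each $w\in C$. By (A4), $\Phi(w,\cdot)$ is weakly lower semicontinuous, so Lemma 1.3(ii) applies.

(iii) We have
$$2\langle x_n-x_{n-1},w-q\rangle=\big(\|x_{n-1}-w\|^2-\|x_n-w\|^2\big)-\big(\|x_{n-1}-q\|^2-\|x_n-q\|^2\big).$$
By (2), we may take $e_n(w)=(d_n+M_w\gamma_n)/2$.

(iv) Sum (iii) with $w=p$ over $m_j<n\le m_j'$, and use $\Phi(p,u_n)\ge0$. In the limit, $\langle y-p,p-q\rangle\ge0$, which is the assertion. □

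**Lemma 1.7** *Let $\{W_j\}$ be quiet at $q$. Let $m_j\le m_j'$ belong to $W_j$, with*
$$\sup_j\sum_{m_j<n<m_j'}r_n<\infty .$$
*If $x_{m_j}\rightharpoonup y$ and $x_{m_j'}\rightharpoonup p\in\Gamma$, then $\|y-q\|\le\|p-q\|$.*

*Proof* Translate so that $q=0$, and let $L>0$ bound the displayed sums. If $m_j=m_j'$ infinitely often, then $y=p$. So assume $m_j<m_j'$.

For fixed $j$, put $t_i=\sum_{m_j<n\le i}r_n$ for $m_j\le i<m_j'$. Define $X_j,U_j$ on $[0,L+1]$ as follows. Let $X_j(t_i)=x_i$, let $X_j$ be affine on each $[t_{i-1},t_i]$, and let $U_j=u_i$ on $(t_{i-1},t_i]$. After the last node, let $X_j=x_{m_j'-1}$ and $U_j=p$.

For $w\in K$ we have $\Phi(w,p)\le-\Phi(p,w)\le0$. Hence Lemma 1.6(iii) gives
$$\langle X_j(t)-X_j(s),w\rangle\ge\int_s^t\Phi(w,U_j)-\sum_{n\in W_j}e_n(w),\qquad0\le s\le t\le L+1. \tag{5}$$

The functions $U_j$ are uniformly bounded. Passing to a subsequence, we may assume that $U_j\rightharpoonup Y$ in $L^2(0,L+1;H)$. Then $Y$ is essentially bounded and $Y=p$ on $(L,L+1)$. By Lemma 1.6(i), $x_{m_j'-1}\rightharpoonup p$, and $\langle X_j-U_j,v\rangle\to0$ uniformly on $(0,L+1]$ for each $v\in H$. So, for every bounded measurable real function $\rho$, both $\int\rho X_j$ and $\int\rho U_j$ converge weakly to $\int\rho Y$.

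If $\rho$ is a bounded probability density, then
$$\int\rho Y\in K,\qquad\liminf_j\int\rho\,\Phi(w,U_j)\ge\Phi\Big(w,\int\rho Y\Big)\quad(w\in K). \tag{6}$$
To see the first statement, suppose that it fails. There are then $v\in H$ and $a\in\mathbb R$ with $\langle\int\rho Y,v\rangle>a>\sup_K\langle\cdot,v\rangle$. For large $j$, some value of $U_j$ has inner product with $v$ greater than $a$. This value is not $p$, so it is $u_{i_j}$ for some $i_j\in W_j$. That contradicts Lemma 1.6(i) and (ii). The second statement follows from Jensen's inequality and weak lower semicontinuity.

Fix $0<\ell\le1$ and consider the moving average
$$Z(s)=\frac1\ell\int_s^{s+\ell}Y,\qquad0\le s\le L .$$
It is Lipschitzian, say with constant $B$, and $Z(L)=p$. For $0\le s<s'\le L$, let $w=(s'-s)^{-1}\int_s^{s'}Z$. Then $w=\int\rho Y$ for the probability density
$$\rho(t)=\frac{\big|[s,s']\cap[t-\ell,t]\big|}{\ell\,(s'-s)},$$
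so $w\in K$. Apply (5), with this $w$, between the times $t$ and $t+\ell$. Average over $t\in[s,s']$, divide by $\ell$, and let $j\to\infty$. By (6),
$$\frac{\langle Z(s')-Z(s),w\rangle}{s'-s}\ge\Phi(w,w)=0 .$$
Consequently,
$$\|Z(s')\|^2-\|Z(s)\|^2\ge\langle Z(s')-Z(s),\,Z(s')+Z(s)-2w\rangle\ge-2B^2(s'-s)^2 .$$
Summing over partitions of $[0,L]$ whose mesh tends to zero, we obtain $\|Z(0)\|\le\|p\|$.

It remains to compare $Z(0)$ with $y$, which lies in $K$. The function $\Phi(y,\cdot)$ is bounded below on bounded subsets of $C$, by weak compactness and weak lower semicontinuity. So $\Phi(y,U_j)\ge-B'$ for a constant $B'\ge0$ independent of $j$ and $\ell$. Take $s=0$ and $w=y$ in (5), average over $t\in[0,\ell]$, and let $j\to\infty$. This gives $\langle Z(0)-y,y\rangle\ge-B'\ell$, and hence
$$\|y\|^2\le\|p\|\,\|y\|+B'\ell .$$
Letting $\ell\downarrow0$ gives $\|y\|\le\|p\|$. □

## 2 Convergence Theorems

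We first treat summable perturbations and then general ones.

**Theorem 2.1** *Let the data be admissible and let $0<\alpha_n\le\beta<1$. Suppose that $\sum_n\gamma_n<\infty$ and that (R) holds. Then the sequences $\{x_n\}$ and $\{u_n\}$ given by (1) converge weakly to the same point of $\Gamma$.*

*Proof* Let $q\in\Gamma$. By (2), the quantity $\|x_n-q\|^2+M_q\sum_{i>n}\gamma_i$ decreases by at least $D_n$ at step $n$. Hence
$$\lim_n\|x_n-q\|\ \text{ exists},\qquad\sum_nD_n<\infty. \tag{7}$$
So any intervals of length at least $N$ whose left endpoints tend to infinity are quiet at every point of $\Gamma$.

Let $\{n_k\}$ be as in (R). By (7) and Lemma 1.6(ii), all weak cluster points of $\{x_{n_k}\}$ lie in $\Gamma$. If $p$ and $p'$ are two of them, then $\langle x_n,p-p'\rangle$ converges by (7), and therefore $p=p'$. Thus $x_{n_k}\rightharpoonup p\in\Gamma$.

Now let $x_{m_j}\rightharpoonup y$ with $m_j\to\infty$. Let $m_j'$ be the first term of $\{n_k\}$ that is at least $m_j$. The intervals $(m_j-N,m_j']$ are quiet at $p$, and (R) bounds $\sum_{m_j<n<m_j'}r_n$. Lemma 1.7 with $q=p$ gives $y=p$. Hence $x_n\rightharpoonup p$, and $u_n\rightharpoonup p$ by (7). □

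**Theorem 2.2** *Let $N\ge2$ and $0<\alpha<\beta<1$. Let $\{\lambda_n\}\subset[0,1)$ be summable, and suppose that $\{r_n\}\subset(0,\infty)$ violates (R). Then there are admissible data and weights $\alpha_n\in\{\alpha,\beta\}$ for which $\|x_n-x_{n-1}\|\to0$, but $\{x_n\}$ does not converge weakly to a point of $\Gamma$.*

*If $\sum_nr_n=\infty$, one can arrange that $\{x_n\}$ has no weak limit at all. In that case $H=\ell^2$, $C$ is a half-space, and $\Phi(x,y)=\langle Ax,y-x\rangle$ with $A$ skew-adjoint of rank two.*

*Proof* The relation $\|x_n-x_{n-1}\|\to0$ follows from (7), whose proof did not use (R). Put $c_-=(1-\beta)/\beta$ and $c_+=(1-\alpha)/\alpha$, so that $0<c_-<c_+$.

*Step 1: reductions.* We shall take $F=I$, $0\in\Gamma$ and $\|x_0\|=1$. Then $\|x_n\|\le1$ by Lemma 1.5. With $G_n=(I+c_n(I-T_n))^{-1}$, equation (4) reads
$$x_n=G_n(S_{r_n}x_{n-1}-\mu\gamma_nT_nx_n).$$
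The unperturbed sequence $y_0=x_0$, $y_n=G_nS_{r_n}y_{n-1}$ therefore satisfies
$$\sup_n\|x_n-y_n\|\le\mu c_+\sum_n\lambda_n. \tag{8}$$
We can make this as small as we wish by the choice of $\mu$.

If $\sum r_n<\infty$, take $H=C=\mathbb R$, $\Phi(x,y)=x(y-x)$, $T_i=I$ and $x_0=1$. Then $\Gamma=\{0\}$, while $y_n=\prod_{i\le n}(1+r_i)^{-1}$ is bounded away from zero. By (8), this case is settled.

Assume from now on that $\sum r_n=\infty$. Call the steps $(t-1)N+1,\dots,tN$ *round* $t$, and let $\rho_t$ be the sum of $r_n$ over this round. We claim:

($*$) For all $\delta,\ell>0$ there are arbitrarily late finite intervals $J$ of rounds with $\max_{t\in J}\rho_t\le\delta$ and $\sum_{t\in J}\rho_t\ge\ell$.

This is clear if $r_n<\delta/N$ eventually. Otherwise, enumerate the indices with $r_n\ge\delta/N$. Since (R) fails, the sums over their gaps are unbounded. Discarding the incomplete rounds at the two ends of a gap loses at most $2\delta$, and ($*$) follows.

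*Step 2: the schedule.* Fix $\vartheta\in(0,1)$ and put $\vartheta_k=2^{-k}\vartheta$. We divide the rounds into cycles $k=0,1,\dots$, each with three stages. Start with $t_0=0$ and an integer $m_0\ge\vartheta^{-2}$.

Suppose that the cycles before cycle $k$ occupy $t_k$ rounds, and that $m_0,\dots,m_k$ and $L_0,\dots,L_{k-1}$ have been defined. Write
$$\nu_j=\frac{\pi}{2c_+m_j^3},\qquad\sigma_j=\frac{\pi}{2L_{j-1}}\quad(j\ge1),\qquad\Theta_k=1+\sum_{j=1}^k\frac{\sigma_j}{\nu_j}.$$
Put $\ell_k=\vartheta_k^{-1}\max\{1,L_0,\dots,L_{k-1}\}$, and choose $\delta_k>0$ with
$$3m_k^3\delta_k\le\vartheta_k,\qquad\Theta_k^2\,\delta_k(\ell_k+1)\le\vartheta_k^2. \tag{9}$$
By ($*$), there is an interval $J_k$ with $\min J_k>t_k$, on which $\rho_t\le\delta_k$ and $\sum\rho_t\ge\ell_k+1$. Let $s_k$ be the least positive integer with $t_k+2s_km_k^2\ge\min J_k$. The stages are as follows.

- Stage 1 consists of the next $2s_km_k^2$ rounds.
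- Stage 2 consists of the following $m_k^3$ rounds.
- Stage 3 is the shortest run $I_k$ of the rounds immediately following for which $L_k:=\sum_{t\in I_k}\rho_t\ge\ell_k$.

Stages 1 and 2 use at most $3m_k^3$ rounds from $\min J_k$ onward. By (9), Stages 2 and 3 therefore lie in $J_k$, and $L_k\le\ell_k+1$. Finally, put $t_{k+1}=\max I_k$ and choose an integer $m_{k+1}\ge\vartheta_{k+1}^{-2}|I_k|$.

These choices give
$$m_k\ge\vartheta_k^{-2},\qquad\sum_{j\ge1}\sigma_j\le\pi,\qquad L_k\sum_{j>k+1}\sigma_j\le\frac\pi2\vartheta_k,\qquad\Theta_k^2\sum_{t\in I_k}\rho_t^2\le\vartheta_k^2. \tag{10}$$

We subdivide Stage 1 further. Every positive integer has a base 2 expansion with digits in $\{1,2\}$, so write $s_k=\sum_{i=0}^{i_k}d_i2^i$ with $d_i\in\{1,2\}$. List the numbers $2^im_k^2$ in increasing order, each $d_i$ times, and append the same list in reverse order. Call the result $P_{k,1},\dots,P_{k,l_k}$. Then $l_k$ is even, neighboring terms differ by a factor of at most 2, and
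$$P_{k,1}=P_{k,l_k}=m_k^2,\qquad\sum_iP_{k,i}=2s_km_k^2,\qquad\sum_iP_{k,i}^{-1}\le8m_k^{-2}. \tag{11}$$
Split Stage 1 into consecutive *links*, where link $i$ has $P_{k,i}$ rounds. Put $\omega_{k,i}=\pi/(2P_{k,i})$.

*Step 3: the data.* Let $H$ have the orthonormal basis consisting of $z$ and the vectors $e_{k,i}$, where $k\ge0$ and $0\le i\le l_k$. Put $f_k=e_{k,0}$, $g_k=e_{k,l_k}$ and $x_0=f_0$. The three stages of cycle $k$ will carry the orbit approximately along
$$f_k\longrightarrow g_k\longrightarrow z\longrightarrow f_{k+1}.$$

For an orthonormal pair $a,b$, define the skew-adjoint operator $R[a,b]x=\langle x,b\rangle a-\langle x,a\rangle b$. The arc $w(\varphi)=\cos\varphi\,a+\sin\varphi\,b$ satisfies
$$\big\|w(\varphi+\omega)-w(\varphi)+\omega R[a,b]w(\varphi)\big\|\le\omega^2. \tag{12}$$
Define
$$A=\sum_{k\ge1}\sigma_kR[z,f_k],\qquad V=\sum_{k\ge0}\nu_kR[g_k,z],\qquad E=\sum_{k\ge0}\nu_k\langle\cdot,f_k\rangle f_k,$$
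$$R_o=\sum_k\sum_{i\text{ odd}}\omega_{k,i}R[e_{k,i-1},e_{k,i}],\qquad R_e=\sum_k\sum_{i\text{ even}}\omega_{k,i}R[e_{k,i-1},e_{k,i}],$$
where $1\le i\le l_k$, and
$$B_1=\frac{c_+R_o-c_-R_e}{c_+^2-c_-^2},\qquad B_2=\frac{c_+R_e-c_-R_o}{c_+^2-c_-^2}.$$
The summands of $R_o$ act on mutually orthogonal planes, as do those of $R_e$. By (10), the norms of all these operators are bounded in terms of $\alpha$ and $\beta$ alone. The operator $E$ is positive semidefinite and the others are skew-adjoint. Moreover,
$$c_+B_1+c_-B_2=R_o,\qquad c_-B_1+c_+B_2=R_e. \tag{13}$$

Put
$$C=\{x:\langle x,z\rangle\ge0\},\qquad Q=\{x:\langle x,g_k\rangle\ge0\text{ for all }k\},\qquad\Phi(x,y)=\langle Ax,y-x\rangle,$$
$$T_1=(I+B_1+E+V+\mathcal N_Q)^{-1},\qquad T_2=(I+B_2)^{-1},\qquad T_i=I\quad(3\le i\le N).$$
These data are admissible by Lemma 1.3(iii), we have $0\in\Gamma$, and $A$ has rank two.

For $p\in C\cap Q$,
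$$V^0p:=\sum_{k:\ \langle p,g_k\rangle>0}\nu_kR[g_k,z]p\ \in\ Vp+\mathcal N_Q(p). \tag{14}$$
Indeed, $V^0p-Vp=-\langle p,z\rangle\sum\nu_kg_k$, where the sum is over those $k$ with $\langle p,g_k\rangle=0$. This vector lies in $\mathcal N_Q(p)$.

A round is of *odd type* if its first two coefficients $c_n$ are $(c_+,c_-)$, and of *even type* if they are $(c_-,c_+)$. Any remaining coefficients are $c_+$. The rounds of link $i$ have the type given by the parity of $i$. The rounds of Stage 2 are of odd type, and those of Stage 3 are of even type. This defines $\alpha_n\in\{\alpha,\beta\}$.

*Step 4: the error in one stage.* From here on, the constants in $O(\cdot)$ depend only on $N,\alpha,\beta$. Consider round $t$, with first two coefficients $(c,c')$. Let $R_*$ be $R_o$ or $R_e$, according to its type. Take $w\in C$ and $p\in C\cap Q$. Let $a=Aw$; if $w\in EP(\Phi)$, we may take $a=0$ instead. In either case $S_{r_n}(w+r_na)=w$.

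If $T=(I+M)^{-1}$ and $v\in Mp$, then $(I-T)(p+v)=v$. Hence $(I+c(I-T))^{-1}$ maps $(p+v)+cv$ to $p+v$. By (14), Lemma 1.4 applies to the $2N$ mappings of the round, with the following pairs $(p_i,b_i)$:

- $(w,r_na)$ for each $S_{r_n}$;
- $(p+v_1,cv_1)$ for the first $G_n$, where $v_1=B_1p+Ep+V^0p$;
- $(p+v_2,c'v_2)$ for the second $G_n$, where $v_2=B_2p$;
- $(w,0)$ for the other $G_n$, which equal $I$.

By (13), the sum of the $b_i$ is
$$b=\rho_ta+R_*p+c\,(Ep+V^0p).$$
For the number $\theta$ of Lemma 1.4 we can take
$$\theta_t=O\big(\|p-w\|+\rho_t\|a\|+\|R_op\|+\|R_ep\|+\|Ep\|+\|V^0p\|\big).$$

Suppose that a reference point moves from $w$ to $w'$ during the round, and put $\xi_t=\|w'-w+b\|$. If the unperturbed orbit is at distance $d$ from $w$ before the round, then it is at distance at most $(d^2+O(\theta_t^2))^{1/2}+\xi_t$ from $w'$ after it. By induction, its distance from the reference point increases during a whole stage by at most
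$$O\Big(\big(\textstyle\sum_t\theta_t^2\big)^{1/2}\Big)+\sum_t\xi_t. \tag{15}$$

*Step 5: in each stage of cycle $k$, the quantity (15) is $O(\vartheta_k)$.*

*Stage 1.* During link $i$, let the reference point move along the quarter circle from $e_{k,i-1}$ to $e_{k,i}$, by the angle $\omega_{k,i}$ in each round. Here $\langle w,z\rangle=0$ and $Aw$ is a nonnegative multiple of $z$. So $w\in EP(\Phi)$, and we take $a=0$ and $p=w$. In particular, the sizes of the $r_n$ play no role in this stage.

We have $R_*w=\omega_{k,i}R[e_{k,i-1},e_{k,i}]w$ and $\|R_ow\|+\|R_ew\|=O(P_{k,i}^{-1})$. The vectors $Ew$ and $V^0w$ vanish outside the first and last links, and there they are $O(m_k^{-3})$. By (11) and (12),
$$\sum\theta_t^2=O(m_k^{-2}),\qquad\sum\xi_t=O(m_k^{-1}).$$
By (10), this suffices.

*Stage 2.* Let the reference point move along the quarter circle from $g_k$ to $z$, by the angle $c_+\nu_k=\pi/(2m_k^3)$ in each round. Take $a=Aw$ and $p=w$. Since $l_k$ is even, $R_ow=0$. Also $Ew=0$ and $\|R_ew\|=O(m_k^{-2})$. At the start of each round $\langle w,g_k\rangle>0$, so $V^0w=\nu_kR[g_k,z]w$.

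Thus $\theta_t=O(m_k^{-2}+\delta_k)$ and, by (12), $\xi_t=O(m_k^{-6}+\delta_k)$. There are $m_k^3$ rounds. By (9) and (10), $\sum\theta_t^2=O(\vartheta_k^2)$ and $\sum\xi_t=O(\vartheta_k)$.

*Stage 3.* Let $w=\cos\varphi\,z+\sin\varphi\,f_{k+1}$, where $\varphi$ increases by $\sigma_{k+1}\rho_t$ in round $t$. The total angle is $\sigma_{k+1}L_k=\pi/2$. Take
$$a=Aw=\sigma_{k+1}R[z,f_{k+1}]w-\cos\varphi\sum_{j\ge1,\ j\ne k+1}\sigma_jf_j,\qquad p=w+\frac{\rho_t\cos\varphi}{c_-}\sum_{j=1}^k\frac{\sigma_j}{\nu_j}f_j .$$
Then $p\in C\cap Q$ and $R_ep=V^0p=0$. In $b$, the terms with $j\le k$ cancel, leaving
$$b=\rho_t\sigma_{k+1}R[z,f_{k+1}]w-\rho_t\cos\varphi\sum_{j>k+1}\sigma_jf_j+c_-\nu_{k+1}\sin\varphi\,f_{k+1}.$$
Hence
$$\theta_t=O\big(\Theta_k\rho_t+m_{k+1}^{-2}\big),\qquad\xi_t=O\Big(\rho_t^2+\rho_t\sum_{j>k+1}\sigma_j+m_{k+1}^{-3}\Big).$$
By (10) and $|I_k|\le\vartheta_k^2m_{k+1}$, we again get $\sum\theta_t^2=O(\vartheta_k^2)$ and $\sum\xi_t=O(\vartheta_k)$.

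*Step 6: conclusion.* The errors of all stages of all cycles add up to $O(\vartheta)$. Choose $\vartheta$ so that this total is at most $1/8$, and choose $\mu\in(0,1)$ so that (8) is at most $1/8$. Then $\langle x_n,z\rangle\ge3/4$ at the end of every Stage 2, and $\langle x_n,z\rangle\le1/4$ at the end of every Stage 3. So $\{x_n\}$ has no weak limit. □

**Theorem 2.3** *Let the data be admissible and let $0<\alpha_n\le\beta<1$. Suppose that $\sum_n\gamma_n=\infty$ and that (S) holds. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $q\in\Gamma$ satisfying*
$$\langle Fq,w-q\rangle\ge0\quad\text{for all }w\in\Gamma. \tag{16}$$

*Proof* The point $q$ is the fixed point of the contraction $P_\Gamma(I-\mu F)$, where $P_\Gamma$ is the metric projection. Put $s_n=\|x_n-q\|^2$. By (2), $s_n\le s_{n-1}+M_q\gamma_n$.

If $m\le a\le b\le a^+$, then $\sum_{n=a}^{b^+}h_n^2\le2L+1$. Hence
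$$\sum_{n=a}^b\gamma_n\le(2L+1)\varepsilon_m. \tag{17}$$
In particular, $\gamma_n\to0$.

Choose $a_1$ with $\varepsilon_{a_1}<\infty$. Given $a_j$, let $b_j$ be the least integer with $b_j\ge a_j+N$ and
$$\Lambda_j:=\sum_{a_j<n\le b_j}\gamma_n\ge\sqrt{\varepsilon_{a_j}} .$$
Put $a_{j+1}=b_j$ and $W_j=(a_j,b_j]$. Then $\Lambda_j\to0$, $\sum_j\Lambda_j=\infty$ and $0<\varepsilon_{a_j}\le\Lambda_j^2$.

We claim that, for each $\delta>0$ and all large $j$,
$$s_{b_j}\ge\delta\quad\Longrightarrow\quad s_{b_j}\le s_{a_j}-\mu\eta\delta\Lambda_j. \tag{18}$$
Suppose not, and restrict attention to the infinitely many $j$ for which (18) fails. For these,
$$-M_q\Lambda_j\le s_{a_j}-s_{b_j}<\mu\eta\delta\Lambda_j. \tag{19}$$
So the $W_j$ are quiet at $q$, and (2) gives $\sum_{W_j}D_n\le M\Lambda_j$ with $M=M_q+\mu\eta\delta$.

Call $n\in W_j$ *good* if $\|u_n-x_{n-1}\|^2\le M\Lambda_jh_n^2$. Every $n\in W_j$ with $r_n\ge1$ is good. Weak limits along good indices lie in $\Gamma$, by Lemma 1.6(ii). The sum of $h_n^2$ over the indices of $W_j$ that are not good is at most 1.

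Fix $\zeta>0$ and let $E_j=\{m\in W_j:\langle Fq,x_m-q\rangle<-\zeta\}$. We show that
$$\sum_{m\in E_j}\gamma_m=O(\varepsilon_{a_j})=o(\Lambda_j)\qquad(j\to\infty) \tag{20}$$
by dividing $E_j$ into three classes.

(a) *Indices with $m^+>b_j$.* Apply (17) from the least such index to $b_j$. This class contributes at most $(2L+1)\varepsilon_{a_j}$.

(b) *Indices with $m^+\le b_j$ for which $[m,m^+]$ contains no good index.* Let $J\subset W_j$ be a maximal run of indices that are not good. If $J$ meets this class, let $a$ and $b$ be the first and last members of the class in $J$. Then $[a,b^+]\subset J$, so (S) bounds the contribution of $J$ by $\varepsilon_{a_j}\sum_Jh_n^2$. The whole class contributes at most $\varepsilon_{a_j}$.

(c) *The remaining indices.* Let $m_1$ be the least of them, and let $m_1'$ be the first good index with $m_1'\ge m_1$. Let $m_2$ be the least index of the class beyond $m_1'$, and continue in this way. We obtain
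$$m_1\le m_1'<m_2\le m_2'<\cdots,$$
and the intervals $[m_i,m_i']$, say $P_j$ in number, cover the class. Since $m_i'\le m_i^+$, each contributes at most $(2L+1)\varepsilon_{a_j}$ by (17). It suffices to show that $\{P_j\}$ is bounded.

If it is not, fix any $P$ and pass to a subsequence along which $P_j\ge P$ and
$$x_{m_i}\rightharpoonup y_i,\qquad x_{m_i'}\rightharpoonup p_i\in\Gamma\qquad(1\le i\le P).$$
The indices strictly between $m_i$ and $m_i'$ are not good. So $r_n=h_n$ there, and these $r_n$ sum to at most $L$. Lemma 1.7 gives $\|y_i-q\|\le\|p_i-q\|$. By Lemma 1.6(iv),
$$\|y_{i+1}-p_i\|^2\le\|y_{i+1}-q\|^2-\|p_i-q\|^2\le\|p_{i+1}-q\|^2-\|p_i-q\|^2 .$$
On the other hand, (16) and the definition of $E_j$ give $\langle Fq,p_i-y_{i+1}\rangle\ge\zeta$. Summing over $i<P$, we find
$$(P-1)\zeta^2\le\|Fq\|^2\sup_ns_n ,$$
which is false for large $P$. This proves (20).

Since $\zeta$ was arbitrary and $\{x_n\}$ is bounded, (20) yields
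$$\liminf_j\frac1{\Lambda_j}\sum_{n\in W_j}\gamma_n\langle Fq,x_n-q\rangle\ge0 .$$
The assumptions on $F$ give
$$\langle F(T_nx_n),x_n-q\rangle\ge\eta s_n+\langle Fq,x_n-q\rangle-\kappa\|x_n-T_nx_n\|\sqrt{s_n}.$$
On $W_j$ we have $s_n\ge\delta-M_q\Lambda_j$, and $\max_{W_j}\|x_n-T_nx_n\|\to0$. Summing (2) with $w=q$ over $W_j$ therefore gives
$$\liminf_j\frac{s_{a_j}-s_{b_j}}{\Lambda_j}\ge2\mu\eta\delta .$$
This contradicts (19), so (18) holds.

Since $\sum_j\Lambda_j=\infty$, (18) forces $s_{a_j}<\delta$ for arbitrarily large $j$. Once this happens for a large $j$, (18) shows that it persists. Hence $s_{a_j}\to0$. Finally, $s_n\le s_{a_j}+M_q\Lambda_j$ on $W_j$, and $\|u_n-q\|\le\|x_{n-1}-q\|$. □

**Theorem 2.4** *Fix $N\ge1$, $\{\lambda_n\}\subset[0,1)$ and $\{\alpha_n\}\subset(0,\beta]$, where $\beta<1$. Let $\{r_n\}$ satisfy (R) with the indices $\{n_k\}$. Then $\{x_n\}$ and $\{u_n\}$ converge weakly to a common point of $\Gamma$ for all admissible data if and only if*
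$$\lim_{k\to\infty}\ \sum_{n_k\le n<n_{k+1}}\gamma_n=0. \tag{21}$$
*If (21) holds and $\sum_n\gamma_n=\infty$, then the convergence is strong and the limit solves (16).*

*Proof* Assume (21). If $\sum\gamma_n<\infty$, apply Theorem 2.1. Otherwise, by Theorem 2.3, it suffices to verify (S). Let $\delta=\inf_kh_{n_k}>0$, and choose $L$ so that $L-1$ bounds the gap sums in (R). Suppose that $a\ge n_1$ and that $[a,b]$ meets exactly the blocks $[n_i,n_{i+1})$ with $k\le i\le l$. Then $n_{k+1},\dots,n_{l+1}$ belong to $[a,b^+]$. So the quotient in (S) is at most
$$\delta^{-2}\sup_{i\ge k}\sum_{n_i\le n<n_{i+1}}\gamma_n ,$$
which tends to zero as $a\to\infty$.

For the converse, take $H=C=\mathbb R$, $\Phi(x,y)=x(y-x)$, $T_i=I$, $F(x)=x-1$, $\mu=1$ and $x_0=0$. Then $\Gamma=\{0\}$, $x_{n-1}-u_n=r_nu_n$ and $x_n-u_n=\gamma_n(1-x_n)$. Hence
$$\sum_{n_k\le n<n_{k+1}}\gamma_n(1-x_n)=x_{n_{k+1}-1}-u_{n_k}+\sum_{n_k<n<n_{k+1}}r_nu_n .$$
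If $x_n\to0$ and $u_n\to0$, the right side tends to zero by (R), and (21) follows. □

The two corollaries below state how far the corresponding hypotheses of Theorem 1.1 can be weakened.

**Corollary 2.1** *Fix $N\ge2$, $0<\alpha<\beta<1$, a summable sequence $\{\lambda_n\}\subset[0,1)$, and $\{r_n\}\subset(0,\infty)$. The scheme (1) converges weakly to a point of $\Gamma$ for all admissible data and all $\{\alpha_n\}\subset[\alpha,\beta]$ if and only if (R) holds. In particular, no sequence $r_n\to0$ has this property, however slowly it decreases.*

*Proof* Combine Theorems 2.1 and 2.2. □

**Corollary 2.2** *Fix $N\ge1$ and parameters with $\liminf_nr_n>0$, $0\le\lambda_n<1$ and $0<\alpha_n\le\beta<1$. The scheme (1) converges weakly to a point of $\Gamma$ for all admissible data if and only if $\lambda_n/\alpha_n\to0$. If, in addition, $\sum_n\lambda_n/\alpha_n=\infty$, then the convergence is strong.*

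*Proof* Take $n_k=k$ in Theorem 2.4. □

**Remark 2.1** The obstruction in Theorem 2.2 is infinite-dimensional whenever $\sum r_n^2=\infty$. Suppose that $\dim H<\infty$, $\sum\gamma_n<\infty$ and $\sum r_n^2=\infty$. By (7), $\|u_n-x_{n-1}\|/r_n\to0$ along a subsequence. Lemma 1.6(ii) then gives a cluster point in $\Gamma$, and by (7) the whole sequence converges to it.

**Remark 2.2** In (S), the interval $[a,b]$ is extended to the right. Theorem 2.3 becomes false if it is extended to the left instead, by indices whose $h_n$ sum to at most $L$.

To see this, carry out the construction of Theorem 2.2 with $N=3$, defining $\{r_n\}$ along the way. Choose the $J_k$ in increasing order, each preceded by a round that belongs to none of them. Put $r_n=\delta_k/3$ in the rounds of $J_k$, and $r_n=1$ elsewhere. Let $F(x)=x-z$ and $\mu=1$. Let $\lambda_n=1/(k+2)$ at the last step of Stage 2 of cycle $k$, and $\lambda_n=0$ otherwise.

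Then $\sum\gamma_n=\infty$. The reversed condition holds with $L=2$, because each perturbed step is preceded, within an $h$-sum of 2, by its own step with $r_n=1$. At a perturbed step $T_n=I$, so $x_n=(u_n+\gamma_nz)/(1+\gamma_n)$. This is no farther from the reference point $z$ than the unperturbed value $u_n$. The estimates of Steps 4 and 5 therefore apply to $\{x_n\}$ itself, and it has no weak limit.
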